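\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\F}{\mathbb F}
\newcommand{\bits}{\{0,1\}}

\title{A Nearly Logarithmic Conditional Lower Bound for the\\ One Cycle vs.\ Two Cycles Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lower bounds in the \emph{Massively Parallel Computation} (MPC) model assume that $\Omega(\log N)$ rounds are needed to tell one cycle on $N$ nodes from two cycles on $N/2$ nodes each. Nanongkai and Scquizzato tied this problem to the class $\mathsf L$. They asked whether a faster algorithm would have consequences for other models of computation, and what can be said when the total memory is close to linear.

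We connect the problem with sequential time. Consider a RAM with $n$ bits of memory, words of polylogarithmic length, and instructions whose circuit depth is logarithmic in the word length. Let it run for $T$ steps, where $\log n\le T\le n^{O(1)}$. The obvious MPC simulation takes $O(T)$ rounds. We prove the following.
\begin{itemize}
\item Suppose that one cycle vs.\ two cycles can be solved in $o(\log N/\log\log N)$ rounds with polynomial total memory and $O(N^{1-\epsilon})$ memory per machine, for even one constant $\epsilon>0$. Then \emph{every} such RAM can be simulated in $o(T)$ rounds. The exponents of the local and total memory grow by an arbitrarily small constant. A nearly logarithmic lower bound for the cycle problem therefore follows from the conjecture that there is no such general speedup.
\item There is indeed no such speedup when one instruction is a random oracle. A natural hash chain of length $T$ then needs $\Omega(T)$ rounds, for all algorithms with strongly sublinear local memory and polynomially many machines and oracle queries.
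\end{itemize}
The lower bound for the cycle problem remains conditional, and it falls short of the conjectured bound by a factor of $\log\log N$.
\end{abstract}

\section{Introduction}

In the \emph{Massively Parallel Computation} (MPC) model~\cite{KSV,BKS}, the input is spread over many machines, each too small to hold it, and the cost of an algorithm is its number of communication rounds. A basic task in this model is the \emph{one cycle vs.\ two cycles} problem: decide whether a graph is a cycle on $N$ nodes or the union of two cycles on $N/2$ nodes. Pointer doubling solves it in $O(\log N)$ rounds. It is conjectured that $o(\log N)$ rounds are impossible with $N^{1-\Omega(1)}$ memory per machine and polynomially many machines. Lower bounds for clustering, matching, connectivity and other problems rest on this conjecture~\cite{YV,GKU,BDELM,CC}.

An unconditional proof appears out of reach, since any super-constant lower bound of this kind would separate $\mathsf{NC}^1$ from $\mathsf P$~\cite{RVW}. One therefore looks for reasons to believe the conjecture. Nanongkai and Scquizzato~\cite{NS} gave such a reason. The problem, with cycles of arbitrary lengths, is complete for $\mathsf L$, so a sublogarithmic algorithm would carry over to the whole class. They left two questions open. Would such an algorithm have consequences for other models of computation? And are there implications that hold with nearly linear total memory? Completeness does not answer the second question, because its reductions enlarge the input polynomially. For the same reason it does not apply directly to an algorithm that needs, say, $N^{0.99}$ memory per machine.

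There is a second, seemingly unrelated, source of hardness in the MPC model. Take a sequential program that reads a memory cell, mixes its content into a long internal state, and derives the next address from that state. No machine holds the whole memory, and there are too many states for pointer doubling. It seems that one cannot beat running the program step by step. Chung, Ho, and Sun~\cite{CHS} proved this in the random oracle model, up to a polylogarithmic factor.

This paper shows that the first kind of hardness nearly follows from the second.

\subsection{Summary of Contributions}

In this summary a RAM has $n$ bits of memory, words of polylogarithmic length, and instructions in $\mathsf{NC}^1$, and it runs for $T$ steps, with $\log n\le T\le n^{O(1)}$. It may both read and write its memory. The usual word RAM is a special case.

\begin{enumerate}
\item \textbf{A reduction of almost linear size.} For every constant $\delta>0$, the next $\Theta(\log n/\log\log n)$ steps of any RAM reduce in $O(1)$ rounds to instances of one cycle vs.\ two cycles with $n^{1+\delta}$ nodes in total (Theorem~\ref{thm:reduction}). The reduction uses only the decision problem, with two cycles of equal length.

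\item \textbf{A general speedup.} Suppose that the cycle problem can be solved in $r(N)$ rounds with local memory $O(N^{1-\epsilon})$ and total memory $O(N^{1+\gamma})$. Then every RAM can be simulated in
\[
O\Bigl(T\cdot\frac{r(n^2)\log\log n}{\log n}\Bigr)
\]
rounds with local memory $O(n^{1-\epsilon+\delta})$ and total memory $O(n^{1+\gamma+\delta})$ (Theorem~\ref{thm:speedup}). This holds for each fixed $\epsilon$, and also for $\gamma=0$. It thus addresses both questions of~\cite{NS}.

\item \textbf{A conditional lower bound.} We conjecture that some RAMs cannot be simulated in $o(T)$ rounds with strongly sublinear local memory, polynomial total memory, and polynomial local time. If so, no algorithm with such resources solves the cycle problem in $o(\log N/\log\log N)$ rounds (Corollary~\ref{cor:lower}).

\item \textbf{The assumption holds for a random oracle.} We prove a tight $\Omega(T)$ bound for the hash chain of~\cite{CHS}, for strongly sublinear local memory and polynomially many machines and queries (Theorem~\ref{thm:oracle}). Hence either the lower bound of the previous item holds, or this chain is hard with a random oracle but can be sped up with \emph{every} hash function of logarithmic depth (Corollary~\ref{cor:hash}).
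\end{enumerate}

The reduction never writes down the state of the RAM. Following Cook and Mertz~\cite{CM}, it recomputes each bit when needed, in registers that already hold other data. All the registers together are only slightly longer than one address, so they have little more than $n$ possible contents. The computation becomes a product of permutations of these contents, which we draw as a union of paths and close up into cycles. Each step of the RAM multiplies the length of the paths by $\log^{O(1)}n$. On these instances pointer doubling spends $O(\log\log n)$ rounds per step. An algorithm that beats pointer doubling by more than this factor therefore beats step-by-step execution.

\subsection{Related Work}

The degree method gives $\Omega(\log_s N)$ rounds with local memory $s$, both for connectivity~\cite{RVW} and for the cycle problem~\cite{CMT}. This is a constant when $s=N^{\Omega(1)}$. Logarithmic bounds are known for restricted classes of algorithms~\cite{BKS,IM}. We know of no earlier derivation of a super-constant bound for the cycle problem from the hardness of simulating general sequential programs.

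The function in Section~\ref{sec:oracle} is, up to notation, the function $\mathbf{Line}$ of Chung, Ho, and Sun~\cite{CHS}, who also proposed instantiating its oracle with a concrete hash function. Similar walks through a large table appear in the memory-bound functions of Dwork, Goldberg, and Naor~\cite{DGN}. The bound of~\cite{CHS} is $\Omega(T/\log^2T)$ for $T\ge n$. It allows more local memory and more queries than ours, but its loss exceeds our entire speedup, so we need a tight bound. Our proof shares with theirs the ideas of changing the oracle and of inferring from a machine's queries which cells it stores.

The algebra in our reduction is not new. It combines the register programs of Ben-Or and Cleve~\cite{BC}, which build on Barrington's theorem~\cite{Bar}, with the tree evaluation procedure of Cook and Mertz~\cite{CM}. Stoeckl and Goldreich observed that large digits shorten the registers of that procedure~\cite{Gol}. Once a short RAM computation is written as a circuit, these results place it in logarithmic space. We adapt them so that the resulting graph has almost linear size. The passage from permutations to cycles goes back to Cook and McKenzie~\cite{CMcK}.

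The closest earlier consequence of this technique is the observation in~\cite{CM} that the KRW conjecture implies $\mathsf L\not\subseteq\mathsf{NC}^1$. That statement concerns gates of bounded fan-in, and gives no lower bound for machines with polynomial memory. Williams~\cite{Wil} used the technique to simulate time in small space. Henzinger, Pyne, and Ragavan~\cite{HPR} relate it to private information retrieval.

\section{Preliminaries}

Logarithms are in base two. Throughout, $n$ is a sufficiently large power of two and $\nu=\log n$.

\subsection{The MPC Model}

Each machine has a local memory of $s$ words, each of logarithmic length. The total memory is $s$ times the number of machines. In a round, every machine computes on its own memory and then sends and receives at most $s$ words. The input starts out distributed arbitrarily. A large machine can do the work of several small ones, so an algorithm also runs with larger local memory.

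Algorithms may be randomized, with error probability at most $1/3$. An algorithm is \emph{efficient} if its total memory and the running time of each machine in each round are polynomial, as in~\cite{KSV}. For the cycle problem, $N$ is the number of nodes and the input is the list of edges. Bounds $r(N)\ge1$ on the number of rounds are taken to be nondecreasing.

\subsection{Sequential Computation Background}

We fix an arbitrary constant $d$, on which hidden constants may depend.

\begin{definition}\label{def:ram}
A \emph{RAM of width $w\ge\log n$} has a memory $M\in\bits^n$ and a state $\sigma\in\bits^w$. It is specified by two Boolean circuits of fan-in two, depth at most $d\log w$, and size $w^{O(1)}$. In one step, the \emph{address circuit} maps $\sigma$ to addresses $a_1,\dots,a_w\in\{0,\dots,n-1\}$. The \emph{update circuit} then maps $(\sigma,M[a_1],\dots,M[a_w])$ to the next state and to bits $y_1,\dots,y_w$. Finally $y_j$ is written to $M[a_j]$, for $j=1,\dots,w$ in this order.
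\end{definition}

A word RAM with addition, multiplication, comparisons, shifts and Boolean operations fits this definition with $w=O(\log n)$, its state being the registers and the program counter. A CRCW PRAM with $P$ such processors fits with $w=O(P\log n)$. In both cases the number of steps changes by a constant factor. We always assume $w=n^{o(1)}$.

An MPC simulation receives the two circuits, the state, and the pairs $(a,M[a])$. It must output the state after $T$ steps. The \emph{trace} of $q$ steps consists of the final state and the list of the $qw$ writes, each given by its address and its bit.

\subsection{Algebraic Background}\label{sec:algebra}

For a constant integer $\kappa\ge3$, put
\[
b=\lceil\kappa\log\nu\rceil,\qquad B=2^b,\qquad m=\lceil\nu/b\rceil,
\]
and let $p$ be a prime with $mB<p\le2mB$. Then $2\le m\le\nu/2$ and $p=\nu^{O(1)}$. Since $(2m)^m\le\nu^m\le\nu n^{1/\kappa}$ and $B^m\le nB$, we have
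\begin{equation}\label{eq:size}
p^{m+1}\le n^{1+1/\kappa+o(1)}.
\end{equation}

We identify an address with its $m$ digits in base $B$, and set $M[a]=0$ for $a\ge n$. Let $\hat M\colon\F_p^m\to\F_p$ be the polynomial of degree less than $B$ in each variable that agrees with $M$ on $\{0,\dots,B-1\}^m$. Its total degree is at most $m(B-1)\le p-2$.

\begin{lemma}[\cite{CM}]\label{lem:identity}
For all $x,z\in\F_p^m$ we have $\sum_{t\in\F_p\setminus\{0\}}\hat M(tz+x)=-\hat M(x)$.
\end{lemma}

\begin{proof}
As a polynomial in $t$, the summand has degree at most $p-2$ and constant term $\hat M(x)$. The sum of $t^j$ over $t\ne0$ is $-1$ for $j=0$, and is $0$ for $1\le j\le p-2$.
\end{proof}

\section{Massively Parallel Computations and Sequential Time}

This section reduces a block of RAM steps to the cycle problem, and then derives the speedup and the conditional lower bound.

\subsection{Reducing a RAM to One Cycle vs.\ Two Cycles}

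\paragraph{From RAMs to circuits.}
A \emph{lookup circuit} has sources labeled $0$ or $1$, NAND gates with two inputs, and \emph{lookup gates}. A lookup gate has $\nu$ ordered inputs, which spell an address $a$, and its value is $M[a]$. Here $M$ is the memory at the beginning of the block.

\begin{lemma}\label{lem:circuit}
Given a RAM of width $w$, its state, and $q\le w$, one can construct in time $w^{O(1)}$, without reading $M$, a lookup circuit that outputs the trace of the next $q$ steps. Every path in it has at most $q$ lookup gates and $O(q\log w)$ NAND gates.
\end{lemma}

\begin{proof}
The given state supplies the sources. We use one stage for each step. A stage applies the address circuit to the current state and feeds each address to a lookup gate.

The bit that the RAM actually reads at address $a$ is the bit of the last earlier write to $a$ in this block, if there is one, and is the value of the lookup gate otherwise. There are at most $qw$ earlier writes. The correct bit is therefore obtained by testing addresses for equality and then taking an OR of at most $qw+1$ ANDs, each with at most $qw+1$ inputs. This takes depth $O(\log(qw\nu))=O(\log w)$.

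The stage ends with the update circuit. Rewriting the Boolean gates as NAND gates multiplies the depth by a constant. Within a stage, a path meets at most one lookup gate and $O(\log w)$ NAND gates.
\end{proof}

\paragraph{From circuits to permutations.}
We use $m+1$ registers $R_0,\dots,R_m$ over $\F_p$, and let $\Omega=\F_p^{m+1}$ be the set of their joint contents. Write $R_{-i}$ for the list of the $m$ registers other than $R_i$. An \emph{instruction} has one of three forms, where $e,e',t\in\F_p$ are constants:
\begin{enumerate}
\item[(I)] $R_i\gets R_i+e+e'R_jR_k$, with $i,j,k$ distinct;
\item[(II)] $R_{-i}\gets tR_{-i}$, with $t\ne0$;
\item[(III)] $R_i\gets R_i+e\,\hat M(R_{-i})$.
\end{enumerate}
Every instruction is a permutation of $\Omega$, and its inverse is an instruction of the same form. A \emph{program} is a sequence of instructions. Its text contains $\hat M$ only as a symbol.

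\begin{lemma}\label{lem:program}
Let $g$ be a node of a lookup circuit, with value $v(g)\in\bits$. Suppose that every path ending at $g$ has at most $q$ lookup gates and $D$ NAND gates. For every register $R_i$ and every $e\in\F_p$ there is a program $\Pi(g,R_i,e)$ of length at most $8^D(5p\nu)^q$ with the following effect: from any initial contents, it adds $e\,v(g)$ to $R_i$ and restores all other registers. Its text does not depend on $M$.
\end{lemma}

\begin{proof}
We use induction on the circuit. For a source, one instruction of form (I) suffices. For a gate, let $\ell'\ge1$ bound the lengths of the programs for its inputs.

Let $g$ be a NAND gate with inputs $g_1,g_2$, of values $v_1,v_2$. Choose two registers $X,Y$ other than $R_i$, and run the following, row by row:
\[
\begin{array}{ll}
R_i\gets R_i+e-eXY;&\quad\Pi(g_1,X,1);\\
R_i\gets R_i+eXY;&\quad\Pi(g_2,Y,1);\\
R_i\gets R_i-eXY;&\quad\Pi(g_1,X,-1);\\
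R_i\gets R_i+eXY;&\quad\Pi(g_2,Y,-1).
\end{array}
\]
The initial contents $x,y$ of $X,Y$ are restored, and $R_i$ increases by
\[
e-e\bigl(xy-(x+v_1)y+(x+v_1)(y+v_2)-x(y+v_2)\bigr)=e(1-v_1v_2).
\]
The length is at most $4\ell'+4\le8\ell'$.

Now let $g$ be a lookup gate, and let $x\in\F_p^m$ be the digits of its address. Each digit is a sum of values of inputs of $g$, with coefficients that are powers of two. So $\nu$ recursive programs, one for each input, add $x$ to $R_{-i}$, and another $\nu$ subtract it. These programs may use $R_i$, but they restore it. For every $t\in\F_p\setminus\{0\}$ in turn, do the following:
\begin{enumerate}
\item multiply $R_{-i}$ by $t$, and then add $x$ to it;
\item execute $R_i\gets R_i-e\,\hat M(R_{-i})$;
\item subtract $x$ from $R_{-i}$, and then multiply it by $t^{-1}$.
\end{enumerate}
Each iteration restores the initial contents $z$ of $R_{-i}$. By Lemma~\ref{lem:identity}, $R_i$ increases in total by
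\[
-e\sum_{t\ne0}\hat M(tz+x)=e\,\hat M(x)=e\,v(g).
\]
The length is at most $(p-1)(2\nu\ell'+3)\le5p\nu\ell'$.
\end{proof}

The number of registers does not depend on the width of the RAM or on the number of steps. This is what keeps the graphs small.

\paragraph{From permutations to cycles.}
The next construction yields two cycles of exactly equal length, so it applies to the most restrictive form of the problem.

\begin{lemma}\label{lem:cycles}
Let $\pi_1,\dots,\pi_\ell$ be a program that, from any initial contents, adds $v\in\bits$ to $R_0$ and restores the other registers. There is a graph on $(2\ell+3)(|\Omega|+1)$ nodes that is one cycle if $v=1$ and two cycles of equal length if $v=0$. Each edge is computable from its index, the text of the program, and at most one value of $\hat M$.
\end{lemma}

\begin{proof}
Let $\mathbf e=(1,0,\dots,0)\in\Omega$, and let $\theta$ be the transposition of $0$ and $\mathbf e$. Let $\phi_1,\dots,\phi_{2\ell+2}$ be the sequence
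\[
\pi_1,\dots,\pi_\ell,\ \theta,\ \pi_\ell^{-1},\dots,\pi_1^{-1},\ \theta,
\]
applied from left to right. Its first $2\ell+1$ terms compose to the transposition of $-v\mathbf e$ and $(1-v)\mathbf e$. The whole sequence is thus the identity if $v=0$. If $v=1$, it is the $3$-cycle $z_1\mapsto z_2\mapsto z_3\mapsto z_1$, where $(z_1,z_2,z_3)=(-\mathbf e,\mathbf e,0)$.

Add a point $*$ that every $\phi_k$ fixes. The nodes are the pairs $(z,k)$ with $z\in\Omega\cup\{*\}$ and $0\le k\le2\ell+2$. Join $(z,k-1)$ to $(\phi_k(z),k)$ for all $z$ and all $k\ge1$. This gives $|\Omega|+1$ disjoint paths of equal length, which we call \emph{strands}. Write $z^-=(z,0)$ and $z^+=(z,2\ell+2)$. For each of the $|\Omega|-2$ points $z\notin\{z_1,z_2,z_3\}$, a strand runs from $z^-$ to $z^+$ whatever the value of $v$. Call these strands \emph{idle}. Their endpoints are known, so we can join them end to end by fixed edges.

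Recall that $|\Omega|$ is odd. We add three connections:
\begin{itemize}
\item an edge from $z_1^+$ to $z_2^+$;
\item a path from $z_1^-$ to $z_2^-$ through $(|\Omega|-3)/2$ idle strands;
\item a path from $z_3^-$ to $z_3^+$ through the other $(|\Omega|-1)/2$ idle strands.
\end{itemize}
If $v=0$, the strands of $z_1$ and $z_2$ lie on one cycle and the strand of $z_3$ lies on another. Each cycle has $(|\Omega|+1)/2$ strands. If $v=1$, a single cycle visits $z_1^-,z_2^+,z_1^+,z_3^-,z_3^+,z_2^-$ in this order and contains every strand.
\end{proof}

Putting the three lemmas together gives the reduction.

\begin{theorem}\label{thm:reduction}
For every constant $\delta\in(0,1)$ there is a constant $\alpha>0$ such that the following holds. Given a RAM of width $w=n^{o(1)}$, its state and memory, and $1\le q\le\alpha\log n/\log w$, one can build an instance of one cycle vs.\ two cycles for each bit of the trace of the next $q$ steps. An instance is a single cycle exactly when its bit is $1$, and the instances have at most $n^{1+\delta}$ nodes in total. The construction is deterministic and efficient. It takes $O(1)$ rounds with $O(n^\delta)$ local memory and $O(n^{1+\delta})$ total memory.
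\end{theorem}

\begin{proof}
Take $\kappa=\lceil3/\delta\rceil$ in Section~\ref{sec:algebra}. We have $5p\nu\le w^{O(1)}$. So, for $q\le w$, Lemmas~\ref{lem:circuit} and~\ref{lem:program} give for every output $g$ a program $\Pi(g,R_0,1)$ of length at most $w^{Cq}$, where $C\ge1$ depends only on $d$ and $\delta$. Put $\alpha=\delta/(3C)$. Then $q\le w$, and the length is at most $n^{\delta/3}$. Apply Lemma~\ref{lem:cycles} to each program. The trace has $n^{o(1)}$ bits, so by~\eqref{eq:size} the graphs have at most $n^{1+2\delta/3+o(1)}\le n^{1+\delta}$ nodes in total. We build them in three stages.

\emph{Programs.} The two circuits and the state occupy $n^{o(1)}$ words. Gather them on one machine and broadcast them along a tree of degree $n^{\delta/2}$, which takes $O(1)$ rounds. Every machine now writes down all the programs, using $n^{\delta/3+o(1)}$ words.

\emph{The table of $\hat M$.} Split the $m$ coordinates into at most $\lceil3/\delta\rceil$ groups of at most $\lceil\delta m/3\rceil$ coordinates. Since $p^m\le n^2$, a group has at most $p\,n^{2\delta/3}\le n^\delta$ assignments. Initially we know $\hat M$ where all coordinates lie in $\{0,\dots,B-1\}$. We enlarge this range to $\F_p$ for one group at a time. To do so, we send the known values at points that agree outside the group to a common machine, which interpolates and evaluates the restricted polynomial. The destination of a value depends only on its point, so each group takes one round. Packing several of these tasks on a machine keeps the total memory at $O(p^m)$.

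\emph{Edges.} Redistribute the table so that each machine holds about $n^{\delta/2}$ entries. The machines used have total memory $O(p^mn^{\delta/2})=O(n^{1+\delta})$. If $\phi_k$ has form (III) with target $R_i$, the edge from $(z,k-1)$ to the next layer is determined by $\hat M(z_{-i})$. The holder of $\hat M(x)$ creates the $p$ edges with $z_{-i}=x$, for every such layer of every instance. This makes $n^{\delta/3+o(1)}$ edges per entry, and $O(n^\delta)$ per machine. All other edges are independent of $M$, and the machines share their creation evenly.
\end{proof}

\subsection{Consequences of the Reduction}

\begin{theorem}\label{thm:speedup}
Let $\epsilon\in(0,1)$ and $\gamma\ge0$ be constants. Suppose that an MPC algorithm $\mathcal A$ solves one cycle vs.\ two cycles in $r(N)$ rounds with $O(N^{1-\epsilon})$ local memory and $O(N^{1+\gamma})$ total memory. Then, for every constant $\delta\in(0,\epsilon)$, any $T\le n^{O(1)}$ steps of any RAM of width $w=n^{o(1)}$ can be simulated in
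\[
O\Bigl(r(n^2)\Bigl(1+\frac{T\log w}{\log n}\Bigr)\Bigr)
\]
rounds with $O(n^{1-\epsilon+\delta})$ local memory, $O(n^{1+\gamma+\delta})$ total memory, and error probability at most $1/n$. The simulation is efficient if $\mathcal A$ is, and deterministic if $\mathcal A$ is.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:reduction} with $\delta'=\delta/(2+2\gamma)$, and let $q=\lfloor\alpha\log n/\log w\rfloor$, which tends to infinity. Divide the computation into $\lceil T/q\rceil$ blocks of at most $q$ steps.

For each block, build the instances and run $\mathcal A$ on all of them in parallel. If $\mathcal A$ is randomized, take the majority of $O(\log n)$ independent parallel runs on each instance. There are polynomially many instances over all blocks, so all the answers are correct with probability at least $1-1/n$. One machine collects the $n^{o(1)}$ answers for the block and learns the trace. It keeps the new state and sends the last write to each address to the machine that stores that address.

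Every instance has at most $n^{1+\delta'}\le n^2$ nodes, so a block takes $r(n^2)+O(1)$ rounds. The local memory is $O(n^{(1+\delta')(1-\epsilon)}+n^{\delta'})=O(n^{1-\epsilon+\delta})$. If the instances have $N_1,N_2,\dots$ nodes, the runs of $\mathcal A$ use total memory
\[
O(\log n)\sum_jN_j^{1+\gamma}\le O(\log n)\cdot n^{(1+\delta')(1+\gamma)}=O(n^{1+\gamma+\delta}).\qedhere
\]
\end{proof}

For example, a constant-round algorithm for the cycle problem would execute $\Omega(\log n/\log\log n)$ steps of a word RAM per round. It would also give an unbounded speedup for every CRCW PRAM with $n^{o(1)}$ processors and running time between $\log n$ and $n^{O(1)}$.

\subsubsection{A New Conjecture}

We conjecture that step-by-step execution is optimal for at least some programs.

\begin{conjecture}\label{cnj:seq}
For every constant $\epsilon\in(0,1)$ there are a constant $d$, a family of RAMs of width $\log^{O(1)}n$, and a function $T$ with $\log n\le T(n)\le n^{O(1)}$, such that no efficient MPC algorithm with $O(n^{1-\epsilon})$ local memory simulates $T$ steps of these RAMs in $o(T)$ rounds.
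\end{conjecture}

\begin{corollary}\label{cor:lower}
Assume Conjecture~\ref{cnj:seq}. Then, for every constant $\epsilon\in(0,1)$, no efficient MPC algorithm with $O(N^{1-\epsilon})$ local memory solves one cycle vs.\ two cycles in $o(\log N/\log\log N)$ rounds.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:speedup} to such an algorithm, with $\delta=\epsilon/2$. When $\log w=O(\log\log n)$ and $T\ge\log n$, the simulation takes $o(T)$ rounds. This contradicts the conjecture for $\epsilon/2$.
\end{proof}

The bound extends to connectivity, connected components, minimum spanning forest, minimum cut, diameter, and all-pairs shortest paths. Solving any of them on an instance of the cycle problem decides that instance in $O(1)$ further rounds.

The same proof gives two variants. If the conjecture holds for unlimited local time, then so does the corollary. And to rule out algorithms with $N^{1+o(1)}$ total memory, it suffices to assume the conjecture for simulations with $O(n^{1+\eta})$ total memory, for any one constant $\eta>0$.

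\section{Tight Hardness of Sequential Computations with a Random Oracle}\label{sec:oracle}

This section proves the counterpart of Conjecture~\ref{cnj:seq} in which the update circuit is a random oracle.

Let $\lambda$ be the least power of two with $\lambda\ge\log^2n$. View the memory as $u=n/\lambda$ cells $M_0,\dots,M_{u-1}\in\bits^\lambda$. For $\sigma\in\bits^\lambda$, let $a(\sigma)$ be the number given by its first $\log u$ bits. Given $H\colon\{1,\dots,T\}\times\bits^\lambda\times\bits^\lambda\to\bits^\lambda$, define the \emph{hash chain}
\[
\sigma_0=0^\lambda,\qquad x_i=\bigl(i,\ \sigma_{i-1},\ M_{a(\sigma_{i-1})}\bigr),\qquad\sigma_i=H(x_i)\qquad(1\le i\le T).
\]
The task is to output $\sigma_T$. In the random oracle model, $H$ and $M$ are uniform and independent, and the initial placement of the input does not depend on $H$. A machine may query $H$ adaptively within a round.

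\begin{theorem}\label{thm:oracle}
Let $\epsilon\in(0,1)$ and $c\ge1$ be constants, let $k=\lceil(4c+4)/\epsilon\rceil$, and let $T\le n^c$. Consider a randomized MPC algorithm with $O(n^{1-\epsilon})$ local memory, at most $n^c$ machines, and at most $n^c$ oracle queries in total. If it uses fewer than $T/k$ rounds, then for large $n$ it outputs $\sigma_T$ with probability at most $1/n$, over $H$, $M$, and its own coins.
\end{theorem}

We show that one round advances the chain by at most $k$ steps. By averaging, we may fix the coins of the algorithm. The queries of a machine in a round are then determined by the round number, the index of the machine, its memory at the start of the round, and the answers it receives. We call a quantity \emph{negligible} if it is $n^{-\omega(1)}$; in particular, $n^{O(1)}2^{-\lambda/4}$ is negligible.

\subsection{Three Properties of the Chain}

\paragraph{The chain is queried in order.}
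Let $\tau_i$ be the first round in which some machine queries $x_i$, with $\tau_i=\infty$ if there is none.

\begin{lemma}\label{lem:order}
Except with negligible probability, both of the following hold.
\begin{enumerate}
\item[(a)] If the output is $\sigma_T$, then $\tau_T<\infty$.
\item[(b)] For all $i<T$ we have $\tau_i\le\tau_{i+1}$, and any machine that queries $x_{i+1}$ in round $\tau_i$ also queries $x_i$ in that round.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\le T$. The point $x_i$ is determined by $M$ and by the values of $H$ at points with first coordinate less than $i$. Condition on these, and then on all the remaining values of $H$ except $H(x_i)$. The string $\sigma_i=H(x_i)$ is still uniform.

The conditioning determines $\tau_i$ and all queries made before round $\tau_i$. It also determines which machines do not query $x_i$ in round $\tau_i$, and all their queries in that round. If $\tau_i=\infty$, it determines the output as well. The probability that $\sigma_i$ equals the second coordinate of one of these queries, or this output, is at most $(n^c+1)2^{-\lambda}$. The second coordinate of $x_{i+1}$ is $\sigma_i$, so a violation of (a) or (b) requires such a coincidence for some $i$. A union bound over $i$ finishes the proof.
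\end{proof}

\paragraph{A machine can predict few cells.}
A \emph{view} $\zeta$ consists of a round number, a machine index, a possible content of the local memory, and a point $x$ in the domain of $H$. There are $2^{O(n^{1-\epsilon}\log n)}$ views. Let $H[x\mapsto\sigma]$ denote $H$ with its value at $x$ replaced by $\sigma$. Run the machine for one round from $\zeta$ with the oracle $H[x\mapsto\sigma]$, and let $Y(\zeta,\sigma)$ be the set of third coordinates of its first $n^c$ queries. With $\sigma$ uniform in $\bits^\lambda$, define
\[
L(\zeta)=\bigl\{y:\Pr_\sigma[y\in Y(\zeta,\sigma)]\ge2^{-\lambda/4}\bigr\},\qquad K(\zeta)=\{a:M_a\in L(\zeta)\}.
\]

\begin{lemma}\label{lem:few}
Except with negligible probability, $|K(\zeta)|\le un^{-\epsilon/2}$ for all views $\zeta$.
\end{lemma}

\begin{proof}
Fix $H$ and $\zeta$. The set $L(\zeta)$ does not depend on $M$. Since $|Y(\zeta,\sigma)|\le n^c$, we have $|L(\zeta)|\le n^c2^{\lambda/4}$. The cells are independent and uniform, so for $j=\lceil un^{-\epsilon/2}\rceil$,
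\[
\Pr_M\bigl[|K(\zeta)|\ge j\bigr]\le\bigl(u\,n^c\,2^{-3\lambda/4}\bigr)^j\le2^{-\lambda j/2}\le2^{-n^{1-\epsilon/2}/2}.
\]
This remains negligible after a union bound over the views.
\end{proof}

\paragraph{The next addresses are well spread.}
For $1\le i\le T-k$ and $\sigma\in\bits^\lambda$, restart the chain from $\sigma$ at step $i$. That is, put $\rho_0=\sigma$ and $\rho_j=H(i+j,\rho_{j-1},M_{a(\rho_{j-1})})$ for $1\le j<k$. Define
\[
A_i(\sigma)=\bigl(a(\rho_0),\dots,a(\rho_{k-1})\bigr).
\]
Thus $A_i(\sigma_i)$ lists the addresses of the cells that appear in $x_{i+1},\dots,x_{i+k}$.

\begin{lemma}\label{lem:spread}
Except with negligible probability, $\Pr_\sigma[A_i(\sigma)=\mathbf a]\le2u^{-k}$ for all $i\le T-k$ and all $\mathbf a\in\{0,\dots,u-1\}^k$.
\end{lemma}

\begin{proof}
Fix $M$, $i$, and $\mathbf a$, and let $\mu=\Pr_\sigma[A_i(\sigma)=\mathbf a]$, a function of $H$. For random $\sigma$ and $H$, the strings $\rho_0,\dots,\rho_{k-1}$ are independent and uniform, because the queries have distinct first coordinates. Hence $\mathbb E[\mu]=u^{-k}$.

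Now follow two chains with independent uniform starting points and the same random $H$. As long as their current strings differ, the next pair of strings is uniform and independent of the past. So the chains meet with probability at most $k2^{-\lambda}$. The probability that they do not meet and both produce $\mathbf a$ is at most $u^{-2k}$. It follows that $\mathbb E[\mu^2]\le u^{-2k}+k2^{-\lambda}$, and Chebyshev's inequality gives
\[
\Pr_H[\mu>2u^{-k}]\le k\,u^{2k}\,2^{-\lambda}.
\]
There are at most $Tu^k$ pairs $(i,\mathbf a)$, and $k$ is a constant.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For $1\le i\le T-k$, let $F_i$ be the event that $\tau_i<\infty$ and a single machine queries all of $x_{i+1},\dots,x_{i+k}$ in round $\tau_i$.

To bound its probability, draw $(M,H)$ and an independent uniform $\sigma$, and let $H'=H[x_i\mapsto\sigma]$. The point $x_i$ does not depend on the values of $H$ with first coordinate $i$, so $(M,H')$ has the same distribution as $(M,H)$. We may therefore estimate $\Pr[F_i]$ in the execution with oracle $H'$.

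Fix a pair $(M,H)$ for which the conclusions of Lemmas~\ref{lem:few} and~\ref{lem:spread} hold. The executions with $H$ and $H'$ agree until $x_i$ is first queried. Hence $\tau_i$, and the memory of every machine at the start of round $\tau_i$, do not depend on $\sigma$. Assume $\tau_i<\infty$ and fix a machine. Let $\zeta$ be its view at the start of that round, with the point $x_i$.

The oracles $H$ and $H'$ agree at points with first coordinate greater than $i$. So if this machine witnesses $F_i$, then $M_a\in Y(\zeta,\sigma)$ for every entry $a$ of $A_i(\sigma)$. One of the following must then occur.
\begin{itemize}
\item Some $a\notin K(\zeta)$ has $M_a\in Y(\zeta,\sigma)$. By the definition of $K(\zeta)$, this has probability at most $u2^{-\lambda/4}$ over $\sigma$.
\item All entries of $A_i(\sigma)$ lie in $K(\zeta)$. This has probability at most $2u^{-k}|K(\zeta)|^k\le2n^{-\epsilon k/2}\le2n^{-2c-2}$ over $\sigma$.
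\end{itemize}
Sum over the at most $n^c$ machines, add the negligible probability of the excluded pairs $(M,H)$, and then sum over the at most $n^c$ values of $i$. Some $F_i$ occurs with probability at most $2n^{-2}+n^{-\omega(1)}$.

Finally, suppose that the algorithm outputs $\sigma_T$ within $R<T/k$ rounds and that the conclusions of Lemma~\ref{lem:order} hold. Then $1\le\tau_1\le\dots\le\tau_T\le R$. Since $T>kR$, there is an $i$ with $\tau_i=\dots=\tau_{i+k}$. By repeated use of part (b), a machine that queries $x_{i+k}$ in this round also queries $x_{i+k-1},\dots,x_i$ in it. Thus $F_i$ occurs. The success probability is at most $2n^{-2}+n^{-\omega(1)}\le1/n$.
\end{proof}

A fast algorithm for the cycle problem would make this bound fail for all concrete hash functions of logarithmic depth.

\begin{corollary}\label{cor:hash}
For every constant $\epsilon\in(0,1)$, at least one of the following holds.
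\begin{enumerate}
\item No efficient MPC algorithm with $O(N^{1-\epsilon})$ local memory solves one cycle vs.\ two cycles in $o(\log N/\log\log N)$ rounds.
\item For every family of functions $H$ with fan-in-two circuits of depth $O(\log\lambda)$, and every $T$ with $\log n\le T\le n^{O(1)}$, an efficient MPC algorithm that is given the circuit computes the hash chain on every memory $M$ in $o(T)$ rounds with $O(n^{1-\epsilon/2})$ local memory.
\end{enumerate}
\end{corollary}

\begin{proof}
For such an $H$, the chain is computed by a RAM of width $O(\lambda)$. Its state is $(i,\sigma_i)$, and in each step it reads the bits of one cell and writes them back unchanged. If the first statement fails, apply Theorem~\ref{thm:speedup} with $\delta=\epsilon/2$.
\end{proof}

Theorem~\ref{thm:oracle} is evidence for Conjecture~\ref{cnj:seq} and does not prove it. The reduction uses the circuit of $H$ gate by gate, so it cannot be applied to an oracle. Moreover, replacing a random oracle by a concrete function is a heuristic that fails for some specially designed schemes~\cite{CGH}. Corollary~\ref{cor:hash} says that an efficient $o(\log N/\log\log N)$-round algorithm would make it fail for an ordinary hash chain, whichever hash function of logarithmic depth is used.

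\section{Open Problems}

The main question is whether the factor $\log\log N$ can be removed. Lower bounds that need the full conjecture, such as the $\Omega(\log\log n)$ bounds of~\cite{GKU}, do not follow from Corollary~\ref{cor:lower}. A step of the RAM lengthens our programs by a polylogarithmic factor for two reasons: the depth of its circuits and the degree of $\hat M$. The lookup in Lemma~\ref{lem:program} is a local decoding procedure, so making its cost constant in the same way would seem to require constant-query locally decodable codes of polynomial length.

Theorem~\ref{thm:speedup} allows unlimited local computation, whereas Theorem~\ref{thm:oracle} limits the number of oracle queries. It would be valuable to find comparable evidence for machines that can inspect the entire hash function.

Finally, our speedup disappears for a PRAM with polynomially many processors. Is there a natural class of such parallel programs that can be sped up in the MPC model exactly when the one cycle vs.\ two cycles conjecture is false?

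\end{document}
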